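# Sharp Space Bounds for Approximate Multiplication of Two Sparse Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse co-occurring directions (SCOD) approximates the product of $X\in\mathbb R^{m_x\times n}$ and $Y\in\mathbb R^{m_y\times n}$ with spectral error $O(\|X\|_F\|Y\|_F/\ell)$. It uses sparsity to save time, but it keeps the $O((m_x+m_y)\ell)$ space of the dense algorithm. In this paper, we determine how far this space can be reduced when the columns of $X$ and $Y$ have at most $s_x$ and $s_y$ non-zero entries. We give the optimal number of bits up to a universal constant factor, jointly in $m_x,m_y,s_x,s_y$ and $\ell$. The answer has one term for each matrix, and a third term that couples the sparsity of one matrix with the dimension of the other. Because of this term, $XY^T$ can be polynomially harder to sketch than $XX^T$ and $YY^T$ together. Furthermore, we develop a one-pass polynomial-time algorithm that attains the bound up to polylogarithmic factors.

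## 1 Introduction

Approximate matrix multiplication (AMM) with limited space asks for a small summary of $X\in\mathbb R^{m_x\times n}$ and $Y\in\mathbb R^{m_y\times n}$ from which $XY^T$ can be estimated. Let $m=\max(m_x,m_y)$. Building on frequent directions (Ghashami et al. 2016), Mroueh, Marcheret, and Goel (2017) proposed co-occurring directions (COD). It uses $O(m\ell)$ space and returns $\widehat A$ with
$$\|XY^T-\widehat A\|\le \|X\|_F\|Y\|_F/\ell. \tag{1}$$
Wan and Zhang (2021) developed SCOD, which attains (1) up to a constant and is much faster on sparse inputs. Luo et al. (2021) independently obtained a similar algorithm with a sharper error analysis. Both still use $O(m\ell)$ space.

This space is usually regarded as optimal, since $\Omega(m\ell)$ bits are necessary for (1) (Mroueh, Marcheret, and Goel 2017; Luo et al. 2021). However, the hard instances have a dense factor, so they do not cover the inputs for which SCOD was designed. Moreover, the two factors are often very different. For example, $X$ may hold short feature vectors while $Y$ holds one-hot labels from a huge vocabulary.

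In this paper, we assume that every column of $X$ has at most $s_x$ non-zero entries, and every column of $Y$ at most $s_y$. Let $m_x\le m_y$ and $\Lambda(t)=\log_2(2+t)$. Define
$$
\begin{aligned}
F_x&=\min\Big\{s_x\ell^2\,\Lambda\big(\tfrac{m_x}{s_x\ell^2}\big),\ \ \ell\sqrt{m_xs_x\min\{s_y,\Lambda(\tfrac{m_x}{s_x})\}}\Big\},\\
F_y&=\min\Big\{s_y\ell^2\,\Lambda\big(\tfrac{m_y}{s_y\ell^2}\big),\ \ \ell\sqrt{m_ys_y\min\{s_x,\Lambda(\tfrac{m_y}{s_y})\}}\Big\},\\
J&=\min\Big\{\ell^2,\ \ \ell\sqrt{m_ys_x\min\{s_y,\Lambda(\tfrac{\ell^2}{m_ys_x})\}}\Big\},\\
H&=F_x+F_y+J.
\end{aligned}\tag{2}
$$
We prove the following.

- Every sketch that satisfies (1) needs $\Omega(H)$ bits, even with randomization and unlimited access to the input.
- $O(H)$ bits suffice. Hence every logarithm in (2) is necessary, and so is the joint term $J$, which pairs $s_x$ with $m_y$.
- A one-pass algorithm attains (1) with $\widetilde O(H)$ words, where $\widetilde O$ hides powers of $\log m$.

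## 2 Preliminaries

In this section, we fix the model and collect the published results that we use.

### 2.1 Sketches of Sparse Products

The parameters are integers with $1\le\ell\le m_x\le m_y=m$, $1\le s_x\le m_x$ and $1\le s_y\le m_y$. The number of columns $n$ is unrestricted. We call $(X,Y)$ *admissible* if its columns $X_i,Y_i$ obey the two sparsity bounds. A bound on the average sparsity would give nothing, because zero columns can be appended to any input.

We write $\|\cdot\|$ for the spectral or Euclidean norm, and $\|\cdot\|_1$ for the sum of the absolute entries. The symbols $\lesssim$ and $\gtrsim$ hide universal constants. Note that $\Lambda\ge1$, that $u\mapsto u\Lambda(c/u)$ is increasing, and that changing the parameters by constant factors changes $H$ by a constant factor.

A *$b$-bit sketch* consists of an encoder and a decoder. They may share random bits, and both know a number $W\ge\|X\|_F\|Y\|_F$. The encoder maps an admissible pair to $b$ bits. From these, the decoder must output $\widehat A$ with $\|XY^T-\widehat A\|\le W/\ell$, with probability at least $2/3$. The final state of any streaming algorithm that attains (1) with this probability is such a sketch.

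Let $\Sigma(m,s)$ be the set of $s$-sparse vectors in the unit ball of $\mathbb R^m$. By Cauchy–Schwarz, the admissible products with $W=1$ form the set
$$\mathcal K=\mathcal K(m_x,s_x;m_y,s_y)=\operatorname{conv}\{xy^T:x\in\Sigma(m_x,s_x),\ y\in\Sigma(m_y,s_y)\}.$$
This is the unit ball of the $(s_x,s_y)$-trace norm of Richard, Obozinski, and Vert (2014). For a set $\mathcal S$ of matrices, $\operatorname{ent}(\mathcal S,\delta)$ is the binary logarithm of the least number of spectral balls of radius $\delta$ that cover $\mathcal S$.

### 2.2 Random Matrices

**Fact 1** (matrix Bernstein; Tropp 2012). *Let $Z$ be a random matrix with at most $m$ rows and columns, $\|Z\|\le R$, and $\|\mathbb EZZ^T\|,\|\mathbb EZ^TZ\|\le v$. With probability $1-\delta$, the average of $t$ independent copies is within $O\big(\sqrt{v\log(2m/\delta)/t}+R\log(2m/\delta)/t\big)$ of $\mathbb EZ$.*

**Fact 2** (Cohen, Nelson, and Woodruff 2016). *Let $\|Z\|\le1$ and $\|Z\|_F^2\le k$, where $k\ge1$.*

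*(a) There is a nonnegative diagonal matrix $D$ with $O(k)$ non-zero entries such that $\|ZDZ^T-ZZ^T\|\le1/2$.*

*(b) Let $\Phi$ have $d\ge C(k+\log(1/\delta))$ rows and uniform entries $\pm1/\sqrt d$, where $C$ is a large constant. Then $\|Z^T\Phi^T\Phi Z-Z^TZ\|\le1/2$ with probability $1-\delta$.*

Part (b) follows from a moment bound of order $O(d)$ on $\|\Phi v\|^2$ for fixed $v$. So $O(d)$-wise independent entries suffice, and $\Phi$ can be stored in $O(d)$ words.

**Fact 3** (Sudakov, dual Sudakov and Chevet inequalities; Ledoux and Talagrand 1991, Chapter 3). *Let $w(\mathcal S)=\mathbb E\sup_{a\in\mathcal S}\langle g,a\rangle$ for a standard Gaussian $g$.*

*(a) $\mathcal S$ is covered by $2^{O(w(\mathcal S)^2/r^2)}$ Euclidean balls of radius $r$.*

*(b) A Frobenius ball of radius $r$ in $\mathbb R^{k\times T}$ is covered by $2^{O(r^2(k+T)/\delta^2)}$ spectral balls of radius $\delta$.*

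*(c) If $\mathcal S,\mathcal S'$ lie in Euclidean unit balls, then $w(\{uv^T:u\in\mathcal S,v\in\mathcal S'\})\lesssim w(\mathcal S)+w(\mathcal S')$.*

**Fact 4** (Latała 2005). *If $Z$ has independent centered entries, then*
$$\mathbb E\|Z\|\lesssim\max_i\Big(\sum_j\mathbb EZ_{ij}^2\Big)^{1/2}+\max_j\Big(\sum_i\mathbb EZ_{ij}^2\Big)^{1/2}+\Big(\sum_{i,j}\mathbb EZ_{ij}^4\Big)^{1/4}.$$

## 3 Main Results

We first present the lower bound and its tightness. Then we describe the one-pass algorithm and analyze its space. The proofs are in the appendix.

### 3.1 The Lower Bound

Consider a family of admissible pairs with entries in $\{0,\pm1\}$ and a common bound $W$ on $\|X\|_F\|Y\|_F$. We call it *$\ell$-separated* if its products are at pairwise spectral distance at least $W/(4\ell)$.

Our main construction writes an arbitrary sign matrix as a product of sparse matrices of small norm. It groups equal sign patterns, an idea that Lupanov (1956) used for rectifier networks.

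**Lemma 1.** *Let $k\le m_x$, $T\le m_y$, $a\le\min(k,s_x)$ and $b\le\min(T,s_y)$ be positive integers. Suppose that $k^2T\le\ell^2ab$, and that $b2^{a-1}\le T$ or $a2^{b-1}\le k$. Then there is an $\ell$-separated family of size at least $2^{kT/6}$.*

The first alternative leads to $F_y$, and by symmetry to $F_x$. The second leads to $J$.

**Theorem 1.** *For $\ell\ge9$, every sketch needs $\Omega(H)$ bits, even if the entries of $X$ and $Y$ lie in $\{0,\pm1\}$.*

No other construction does better, for any choice of the parameters.

**Theorem 2.** *We have $\operatorname{ent}(\mathcal K,1/\ell)\lesssim H$. Hence there is a deterministic sketch with $O(H)$ bits.*

The table lists some special cases.

| Parameters | Optimal bits | Words used by SCOD |
|---|---|---|
| $m_x=m_y\le\ell^2$, $s_x=s_y=s\le\log m$ | $\Theta(\ell s\sqrt m)$ | $m\ell$ |
| $m_x=m_y\le\ell^2$, $s_x=s_y=s\ge\log m$ | $\Theta(\ell\sqrt{ms\Lambda(m/s)})$ | $m\ell$ |
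| $m_x=s_x=\ell$, $m_y=\ell^3$, $s_y=1$ | $\Theta(\ell^2\log\ell)$ | $\ell^4$ |
| $m_x=\ell$, $s_x=\ell^{1/2}$, $m_y=\ell^{3/2}$, $s_y=1$ | $\Theta(\ell^2)$ | $\ell^{5/2}$ |

We note three consequences.

- $H=\Theta(m\ell)$ if and only if $\max(s_x,s_y)=\Omega(m)$. Thus the known lower bound survives only when one factor has constant density.
- One dimension and one sparsity do not describe the problem. In the third row, giving both factors the larger dimension and the larger sparsity raises the answer to $\Theta(\ell^3)$.
- A product can be harder than both Gram matrices. In the fourth row, Theorem 2 sketches $XX^T$ and $YY^T$ with $O(\ell^{7/4}\sqrt{\log\ell})$ bits, whereas $XY^T$ needs $\Omega(\ell^2)$.

### 3.2 Hyperbolic Cross Sketch

Column selection samples the same indices from $X$ and $Y$, so every sample pays for the denser factor. Instead, we sample the two matrices separately, and use the samples only to decode short linear sketches.

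**Lemma 2.** *Let $k\ge1$. Draw $t=\Theta(k\log m)$ columns of $X$ independently, with probabilities proportional to $\|X_i\|^2$, and let $U$ be an orthonormal basis of their span. Let $\Phi$ be as in Fact 2(b) with $\Theta(t)$ rows, and put $L=U(\Phi U)^+\Phi$. For any fixed $c$ and suitable constants, with probability $1-m^{-c}$,*
$$\|(I-L)X\|\le3\|X\|_F/\sqrt k.$$
*If $k\ge s_x$, then also $\|(I-L)X_i\|\le3\|X_i\|$ for all $i$.*

The samples can be drawn in one pass by reservoir sampling, and the lemma applies equally to $Y$. Errors on the two sides multiply, so a fine resolution of $X$ only needs to meet a coarse resolution of $Y$. This gives Algorithm 1.

> **Algorithm 1: Hyperbolic Cross Sketch (HCS)**
>
> 1. Let $p$ be the least positive integer with $2^p\ge47p\ell$. Set $\lambda=2^p$, $\theta_x=\lambda\sqrt{m_x/s_x}$ and $\theta_y=\lambda\sqrt{m_y/s_y}$.
> 2. For $\alpha=1,\dots,2p$: if $2^\alpha\le\theta_x$, let $\Phi_\alpha,L_\alpha$ be given by Lemma 2 with $k=2^\alpha$. Otherwise, let $\Phi_\alpha=L_\alpha=I$.
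> 3. Define $\Psi_\beta,R_\beta$ from $Y$ and $\theta_y$ in the same way. Let $L_0=0$ and $R_0=0$.
> 4. During the pass, maintain the samples and the cores $\sum_i(\Phi_\alpha X_i)(\Psi_\beta Y_i)^T$ for $\alpha,\beta\ge1$ with $\alpha+\beta\in\{2p-1,2p\}$.
> 5. After the pass, use the samples and cores to compute $\widehat A=\sum_{\alpha=1}^{2p}(L_\alpha-L_{\alpha-1})XY^TR_{2p-\alpha}^T$.

Let $s=\max(s_x,s_y)$. We use HCS when $\ell^2\le m_ys$. Otherwise its cores may be too large, and we use a single level and sample the residual.

> **Algorithm 2: Single-Level Sketch**
>
> 1. Set $k=\lceil\ell\sqrt{s/m_y}\rceil$. Let $\Phi,L$ for $X$ and $\Psi,R$ for $Y$ be given by Lemma 2.
> 2. During the pass, maintain their samples, $\Phi A$ and $A\Psi^T$, where $A=XY^T$.
> 3. Independently, keep $q=\Theta(\ell^2k^{-1}\log m)$ pairs $(X_i,Y_i)$, drawn with probabilities $\pi_i=\frac12\big(\|X_i\|^2/\|X\|_F^2+\|Y_i\|^2/\|Y\|_F^2\big)$. Each reservoir sampler picks one of the two distributions by a fair coin.
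> 4. Let $\widetilde A$ be the average of $X_iY_i^T/\pi_i$ over these pairs. Return $\widehat A=LA+AR^T-LAR^T+(I-L)\widetilde A(I-R)^T$.

**Theorem 3.** *For $\ell\ge9$, the above method makes one pass, uses $\widetilde O(H)$ words during the pass, and takes polynomial time. Its output satisfies (1) with probability at least $1-1/m$.*

Truncating $\widehat A$ to rank $\ell$ gives factors $B_X,B_Y$ in the format of SCOD. Their error is at most $3\|X\|_F\|Y\|_F/\ell$, since $\sigma_{\ell+1}(XY^T)\le\|X\|_F\|Y\|_F/\ell$.

### 3.3 Space Analysis

As for COD, a word holds one real number or one index. From (2), using $J$ if $s=s_x$ and $F_y$ if $s=s_y$, we have
$$H\ge\min\{\ell^2,\ell\sqrt{m_ys}\}.\tag{3}$$
For HCS, $\lambda=O(\ell\log\ell)$, and the space has three parts.

- The samples and seeds for $X$ take $\widetilde O(s_x\min\{\lambda^2,\theta_x\})=\widetilde O(F_x)$ words. Those for $Y$ take $\widetilde O(F_y)$.
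- A core with no identity side takes $\widetilde O(\ell^2)$ words, which is $\widetilde O(H)$ by (3).
- If $\Phi_\alpha=I$, then $\theta_x<\lambda^2$ and $2^\beta\le\lambda^2/\theta_x\le\lambda\le\theta_y$. So $\Psi_\beta$ has $\widetilde O(2^\beta)$ rows, and the core takes $\widetilde O(m_x\lambda^2/\theta_x)=\widetilde O(s_x\theta_x)=\widetilde O(F_x)$ words. The case $\Psi_\beta=I$ is symmetric.

Algorithm 2 takes $\widetilde O(km_y+qs)=\widetilde O(\ell\sqrt{m_ys})$ words, which is $\widetilde O(H)$ by (3).

### 3.4 Discussions

First, Theorems 1 and 2 determine the metric entropy of the $(s_x,s_y)$-trace norm ball in the spectral norm. The dense square case is due to Hinrichs, Prochno, and Vybíral (2017), who also pass through the Frobenius norm, as we do in Lemma 5. The analogous problem for one row and $s_y=1$ was solved by Schütt (1984).

Second, several ingredients have precedents. The rounding steps in Lemma 6 follow the row and column weights used for entrywise sampling by Achlioptas, Karnin, and Liberty (2013) and Braverman et al. (2021). Hyperbolic crosses are classical in approximation theory, and line 5 of HCS is the formula of Smolyak (1963). Core sketches appear in Tropp et al. (2019). Huang et al. (2021) keep the top directions and sample the remainder in distributed covariance sketching.

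Finally, the encoder of Theorem 2 is neither streaming nor efficient. For one-pass algorithms, we prove tightness only up to polylogarithmic factors. We do not count the workspace used after the pass, and we do not claim the running time of SCOD. Our upper bounds concern (1), and not the sharper guarantee of Luo et al. (2021).

## 4 Conclusions

We have shown that the error guarantee of SCOD costs $\Theta(H)$ bits on matrices with sparse columns, and that $\widetilde O(H)$ words suffice in one pass. The cost depends on the two factors separately and on an interaction between them. It remains open whether one pass can reach $O(H)$ bits, apart from storing the scale of the input.

## Appendix: Theoretical Analysis

### Proof of Theorem 1

We use the Gilbert–Varshamov bound in the following form. Over an alphabet of even size $q$, there are at least $q^{t/6}$ words of length $t$ at pairwise Hamming distance at least $t/4$. Indeed, a ball of radius $t/4$ has at most $2^{0.82t}(q-1)^{t/4}\le q^{5t/6}$ words, so a greedy choice works.

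For every $\ell\ge1$, we construct $\ell$-separated families of sizes $2^{\Omega(F_y)}$, $2^{\Omega(F_x)}$ and $2^{\Omega(J)}$.

**The term $F_y$ when $t=s_y\ell^2\le m_y$.** Choose $t$ disjoint blocks of $\lfloor m_y/t\rfloor$ coordinates. Consider the vectors $z$ whose non-zero entries are one $\pm1$ in each block. They are words over an alphabet of size $2\lfloor m_y/t\rfloor$, so $2^{\Omega(t\Lambda(m_y/t))}$ of them are at pairwise Euclidean distance at least $\sqrt{t/2}$.

Split $z$ into $\ell^2$ vectors with $s_y$ non-zero entries each, and use them as the columns of $Y$. Let every column of $X$ be $e_1$. Then $XY^T=e_1z^T$ and $W=\ell\sqrt t$, so the family is $\ell$-separated.

**The term $F_y$ when $u=s_y\ell^2/m_y>1$.** Let $h=\min\{s_x,1+\lfloor\log_2(m_y/s_y)\rfloor\}$, and take
$$T=m_y,\qquad b=s_y,\qquad k=\lfloor\min\{u,\sqrt{uh}\}\rfloor,\qquad a=\min(k,h).$$
Then $b2^{a-1}\le T$. Also $k^2\le ua$, which is the condition $k^2T\le\ell^2ab$. Since $h\le2^{h-1}\le m_y/s_y$, we have $k\le\ell\le m_x$. So Lemma 1 applies, and
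$$kT\gtrsim\min\{s_y\ell^2,\ell\sqrt{m_ys_yh}\}\gtrsim F_y.$$
These two cases and Lemma 1 do not use $m_x\le m_y$. Exchanging $X$ and $Y$ therefore gives $F_x$.

**The term $J$ when $\ell^2\le m_ys_x$.** Take $k=a=\min(s_x,\ell)$, $b=1$ and $T=\lfloor\ell^2/k\rfloor\le m_y$. Lemma 1 applies, and $kT\ge\ell^2/2$.

**The term $J$ when $u=\ell^2/(m_ys_x)>1$.** Take
$$T=m_y,\qquad a=s_x,\qquad b=\min\{s_y,1+\lfloor\log_2\sqrt u\rfloor\},\qquad k=\lfloor s_x\sqrt{ub}\rfloor.$$
The integer $a2^{b-1}$ is at most $s_x\sqrt u$, so it is at most $k$. Also $k^2T\le s_x^2ubm_y=\ell^2ab$. Since $b\le2^{b-1}\le u$, we have $k\le s_xu=\ell^2/m_y\le m_x$. So Lemma 1 applies, and $kT\gtrsim\ell\sqrt{m_ys_xb}\gtrsim J$.

Finally, let $\ell\ge9$, and let $\mathcal F$ be the largest of these families for the parameter $\lfloor\ell/9\rfloor$. Then $|\mathcal F|\ge2$ and $\log|\mathcal F|\gtrsim H$. Its products are more than $2W/\ell$ apart, so no output is correct for two of them. For some value of the random bits, the sketch is correct on two thirds of $\mathcal F$. It therefore has at least $2|\mathcal F|/3$ different messages, and needs $\Omega(H)$ bits. ∎

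### Proof of Lemma 1

Let $Z\in\{\pm1\}^{k\times T}$, and suppose that $b2^{a-1}\le T$. Split the rows into at most $2k/a$ groups of size at most $a$. Within a group, the columns show at most $2^{a-1}$ patterns up to sign. Split the columns of each pattern into sets of size $b$, with at most one smaller set. This gives at most $T/b+2^{a-1}\le2T/b$ sets per group.

Thus $Z$ is partitioned into $n\le4kT/(ab)$ rank-one sign submatrices, each with at most $a$ rows and $b$ columns. If instead $a2^{b-1}\le k$, the same argument applied to $Z^T$ gives such a partition.

Write the submatrices as $X_iY_i^T$ with entries in $\{0,\pm1\}$, padded with zeros. The pair $(X,Y)$ is admissible, its product is $Z$ padded with zeros, and
$$\|X\|_F\|Y\|_F\le n\sqrt{ab}\le4kT/\sqrt{ab}\le4\ell\sqrt T=:W.$$
Choose at least $2^{kT/6}$ sign matrices at pairwise Hamming distance at least $kT/4$. A difference of two has squared Frobenius norm at least $kT$ and rank at most $k$. Its spectral norm is therefore at least $\sqrt T=W/(4\ell)$. ∎

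### Proof of Theorem 2

We say that a set has *cost $t$* if it is covered by $2^{O(t)}$ spectral balls of radius $O(1/\ell)$. It suffices to show that $\mathcal K$ has cost $H$. To obtain the radius $1/\ell$, multiply $\ell,m_x,m_y$ by a large constant and restrict the resulting cover to a submatrix.

Write $A\in\mathcal K$ as a convex combination $\sum_iw_ix_iy_i^T$, and let $P=\sum_iw_ix_ix_i^T$ and $Q=\sum_iw_iy_iy_i^T$. Both have trace at most 1, and $A$ has nuclear norm at most 1. By Cauchy–Schwarz,
$$A\in\mathcal E(P,Q):=\{M:(u^TMv)^2\le(u^TPu)(v^TQv)\text{ for all }u,v\},\qquad Q\preceq s_y\operatorname{diag}(Q).\tag{4}$$
The set $\mathcal E(P,Q)$ grows with $P$ and $Q$ in the semidefinite order.

For $z\in\{x,y\}$, define
$$\omega_z^2=s_z\Lambda\big(\tfrac{m_z}{s_z}\big),\qquad S_z=s_z\ell^2\Lambda\big(\tfrac{m_z}{s_z\ell^2}\big),\qquad G_z=\ell\omega_z\sqrt{m_z},\qquad E_z=\ell\sqrt{m_zs_xs_y},$$
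and let $G_*=\ell\sqrt{m_ys_x\Lambda(\ell^2/(m_ys_x))}$. Then $F_z=\min(S_z,G_z,E_z)$ and $J=\min(\ell^2,G_*,E_y)$. We will use
$$S_z\ge\ell^2,\qquad\ell\omega_z^2\lesssim\ell\sqrt{m_zs_z}\le\min(G_z,E_z).\tag{5}$$
We need five lemmas, which are proved afterwards.

**Lemma 3.** *For $P,Q\succeq0$ and $\delta>0$, $\operatorname{ent}(\mathcal E(P,Q),\delta)\lesssim\operatorname{tr}P\operatorname{tr}Q/\delta^2$.*

**Lemma 4.** *For all positive integers $N$ and $s\le d$, there is a family of $2^{O(Ns\Lambda(d/s))}$ positive semidefinite matrices, of rank $O(N)$ and trace $O(1)$, with the following property. Every $P\in\operatorname{conv}\{xx^T:x\in\Sigma(d,s)\}$ satisfies $P\preceq D+I/N$ for some member $D$.*

**Lemma 5.** *If $U\in\mathbb R^{m_x\times k}$ and $V\in\mathbb R^{m_y\times T}$ have orthonormal columns, then*
$$\operatorname{ent}(U^T\mathcal KV,\delta)\lesssim\delta^{-1}\sqrt{(k+T)\big(s_x\Lambda(k/s_x)+s_y\Lambda(T/s_y)\big)}.$$

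**Lemma 6.** *For $0<\delta\le1$, $\operatorname{ent}(\{A\in\mathbb R^{d\times d}:\|A\|_1\le1\},\delta)\lesssim\sqrt d/\delta$.*

**Lemma 7.** *If $k=O(\ell)$ and $z\in\{x,y\}$, then $\mathcal K(k,k;m_z,s_z)$ has cost $\ell^2+\min(S_z,G_z)$.*

Every $A\in\mathcal K$ has $\|A\|_1\le\sqrt{s_xs_y}$, so $\mathcal K$ has cost $E_y$ by Lemma 6. This proves the theorem if $E_y\le H$. From now on, assume $E_y>H$, so that
$$H=\min(S_x,G_x,E_x)+\min(S_y,G_y)+\min(\ell^2,G_*).\tag{6}$$
We say that a subspace with orthogonal projector $\Pi$ *captures* $M$ if $\|(I-\Pi)M\|\lesssim1/\ell$. We first encode a subspace that captures $A$, and then the projection of $A$ onto it.

**Step 1: There are $2^{O(H)}$ subspaces of dimension $O(\ell)$ such that each $A\in\mathcal K$ is captured by one of them.**

Suppose that a set of matrices of nuclear norm at most 1 has cost $t$. Then its members are captured by $2^{O(t)}$ subspaces of dimension at most $\ell$. To see this, move the centers of the cover into the set, which doubles the radius, and take the top $\ell$ left singular vectors of each center. We use this observation in three constructions.

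*(a)* Let $V$ hold the top $\ell$ right singular vectors of $A$. Since $\|A-AVV^T\|\le1/\ell$, a subspace that captures $AV$ also captures $A$. Whatever $V$ is, $(AV)^T\in\mathcal K(\ell,\ell;m_x,s_x)$. By Lemma 7, the logarithm of the number of subspaces is $O(\ell^2+\min(S_x,G_x))$.

For (b) and (c), use Lemma 4 to get $P\preceq D_x+I/\ell$, with $2^{O(\ell\omega_x^2)}$ choices. Let $\Pi_0$ project onto the range of $D_x$. Suppose that an orthogonal projector $\Pi'$ satisfies $\|(I-\Pi')Q(I-\Pi')\|\le1/\ell$. Then (4) gives $\|(I-\Pi_0)A(I-\Pi')\|\le1/\ell$. So it suffices to capture $A\Pi'$ and add the range of $D_x$.

*(b)* Use Lemma 4 to get $Q\preceq D_y+I/\ell$, with $2^{O(\ell\omega_y^2)}$ choices, and let $\Pi'$ project onto the range of $D_y$. Its rank is $O(\ell)=O(m_x)$. By Lemma 5, $\mathcal K\Pi'$ has cost $\ell\sqrt{m_x}(\omega_x+\omega_y)\le G_x+G_y$. By (5), the total is $O(G_x+G_y)$.

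*(c)* Let $\Pi'$ project onto the coordinates $j$ with $Q_{jj}>1/(s_y\ell)$. This is a valid choice by (4), and there are at most $m'=\min(m_y,s_y\ell)$ such coordinates. Capturing $A\Pi'$ does not require knowing their positions. It only requires capturing an $m_x\times m'$ matrix with nuclear norm at most 1 and $\|\cdot\|_1\le\sqrt{s_xs_y}$. By Lemma 6 and (5), the total is $O(E_x+\ell\sqrt{s_xs_ym'})$.

It remains to choose a construction. Suppose first that $F_x=\min(S_x,G_x)$. If $\ell^2\le H$, we use (a). If $\ell^2>H$, then (5) and (6) give $H\ge G_x+G_y$, and we use (b).

Otherwise $F_x=E_x\le G_x$, and we use (c). If $s_y\ell\le m_x$, its total is $O(E_x)$. So let $s_y\ell>m_x$. The inequality $E_x\le G_x$ means $s_y\le\Lambda(m_x/s_x)$, hence $2^{s_y}\le3m_x/s_x$. Therefore
$$u:=\frac{\ell^2}{s_xm'}\ge\frac{\ell}{s_xs_y}\ge\frac{m_x}{s_xs_y^2}\gtrsim2^{s_y/2},$$
which gives $s_y\lesssim\min(u,\Lambda(u))$. It follows that
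$$s_xs_ym'\lesssim\min\{\ell^2,s_xm'\Lambda(u)\}\le\min\{\ell^2,G_*^2/\ell^2\},$$
where the last step uses $m'\le m_y$ and monotonicity. So the total in (c) is $O(E_x+\min(\ell^2,G_*))=O(H)$.

**Step 2: If $U$ has $k=O(\ell)$ orthonormal columns, then $U^T\mathcal K$ has cost $H$.**

If $\ell^2\le H$, this follows from Lemma 7 and (6), because $U^T\mathcal K\subseteq\mathcal K(k,k;m_y,s_y)$. Otherwise, (5) and (6) give $G_y+G_*\le H<\ell^2$. By Lemma 4,
$$U^TPU\preceq\widehat P:=U^T(D_x+I/\ell)U,\qquad Q\preceq\widehat Q:=D_y+I/m_y.$$
The logarithm of the number of choices is $O(\ell\omega_x^2+m_y\omega_y^2)$. This is $O(H)$, since $\ell\omega_x^2\lesssim\ell\sqrt{m_xs_x}\le G_*$ and $m_y\omega_y^2=G_y^2/\ell^2\le G_y$.

Fix one choice. Both traces are at most a constant $c_0$. Let $\Pi_\alpha$ project onto the eigenvectors of $\widehat P/c_0$ with eigenvalues in $(2^{-\alpha-1},2^{-\alpha}]$, and define $\Pi'_\beta$ from $\widehat Q/c_0$ likewise. Only values $2^\beta\le c_0m_y$ occur. By (4),
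$$\|\Pi_\alpha U^TA\Pi'_\beta\|\le c_02^{-(\alpha+\beta)/2}.$$
Blocks with the same $\alpha+\beta$ have orthogonal row spaces and orthogonal column spaces, so the norm of their sum is their largest norm. Let $r=\lceil\log_2\ell\rceil$. By a geometric sum, deleting any collection of blocks with $\alpha+\beta>2r$ causes error $O(1/\ell)$. Hence, up to this error, $U^TA$ is the sum of the strips
$$M_r=U^TA\sum_{\beta\le r}\Pi'_\beta,\qquad M_\beta=\Big(\sum_{\alpha\le2r-\beta}\Pi_\alpha\Big)U^TA\,\Pi'_\beta\quad(\beta>r).$$

Consider $M_\beta$ for $\beta\ge r$, and put $T=2^\beta$ and $\rho=m_y/T\gtrsim1$. By the trace bounds, this strip is a compression of $A$ to a fixed left subspace of dimension $O(\ell^2/T)=O(T)$ and a fixed right subspace of dimension $O(T)$. We cover it at radius $\rho^{-1/4}/\ell$. By Lemma 5 and $\Lambda(\rho v)\le2\Lambda(\rho)\Lambda(v)$, the entropy is at most a constant times
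$$\ell\rho^{1/4}\sqrt{T\Big(s_x\Lambda\big(\tfrac{\ell^2}{Ts_x}\big)+\omega_y^2\Big)}\lesssim\rho^{-1/4}\sqrt{\Lambda(\rho)}\,(G_*+G_y).$$
The values of $\rho$ form a geometric sequence bounded below. So the radii sum to $O(1/\ell)$, and the entropies sum to $O(H)$. This proves Step 2.

Every $A\in\mathcal K$ is within $O(1/\ell)$ of $UU^TA$, where $U$ is a basis of one of the subspaces of Step 1. By Step 2, $\mathcal K$ has cost $H$. ∎

### Proof of Lemma 3

By scaling, assume that both traces equal 1. If $\delta\ge1$, one ball suffices. Otherwise, let $N$ be the least integer with $6\cdot2^{-N/2}\le\delta$.

Define the dyadic projectors $\Pi_\alpha$ of $P$ and $\Pi'_\beta$ of $Q$ as in Step 2. Their ranks $k_\alpha,T_\beta$ satisfy $\sum_\alpha k_\alpha2^{-\alpha}\le2$ and $\sum_\beta T_\beta2^{-\beta}\le2$. Every $A\in\mathcal E(P,Q)$ is the sum of its blocks $\Pi_\alpha A\Pi'_\beta$. With $g=N-\alpha-\beta$, such a block has norm at most $2^{(g-N)/2}$.

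If $g<0$, replace the block by zero. If $g\ge0$, round it to accuracy $2^{-(g+N)/2}$ within its space of $k_\alpha\times T_\beta$ matrices. By the volume bound, this needs at most $(1+2^{g+1})^{k_\alpha T_\beta}$ points.

The errors with the same $g$ have orthogonal row spaces and orthogonal column spaces. So the total error is at most $2^{-N/2}\sum_{g\in\mathbb Z}2^{-|g|/2}\le\delta$. The entropy is at most
$$\sum_{\alpha+\beta\le N}(g+2)k_\alpha T_\beta=2^N\sum_{\alpha+\beta\le N}(g+2)2^{-g}\,(k_\alpha2^{-\alpha})(T_\beta2^{-\beta})\le8\cdot2^N\lesssim\delta^{-2}.\qquad∎$$

### Proof of Lemma 4

For each support of size $s$, take a $1/2$-net of its unit sphere, and let $\mathcal N$ be the union of these nets. Then $|\mathcal N|\le\binom ds5^s=2^{O(s\Lambda(d/s))}$ and $\Sigma(d,s)\subseteq2\operatorname{conv}\mathcal N$. By Jensen's inequality, $P\preceq4P'$ for a convex combination $P'=\sum_iw_iz_iz_i^T$ with $z_i\in\mathcal N$.

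Let $M=P'+I/(4N)$. The matrix with columns $\sqrt{w_i}M^{-1/2}z_i$ has spectral norm at most 1 and squared Frobenius norm at most $4N$. Fact 2(a) gives $\widetilde P=\sum_i\widetilde w_iz_iz_i^T$, with $O(N)$ non-zero weights, such that $-M/2\preceq\widetilde P-P'\preceq M/2$.

The left inequality gives $P\preceq8\widetilde P+I/N$. Taking the trace of the right inequality on the range of $\widetilde P$ gives $\sum_i\widetilde w_i=O(1)$. Round each $8\widetilde w_i$ up to a multiple of $1/N$. The resulting matrix $D\succeq8\widetilde P$ is a sum of $O(N)$ terms $zz^T/N$ with $z\in\mathcal N$. There are $|\mathcal N|^{O(N)}$ such sums. ∎

### Proof of Lemma 5

Let $\xi=Ug$ for a standard Gaussian $g$. By Jensen's inequality, $w(U^T\Sigma(m_x,s_x))^2$ is at most the expected sum of the $s_x$ largest $\xi_j^2$. The variances of the $\xi_j$ are at most 1 and sum to $k$. So, for any $\theta>0$, this expectation is at most
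$$s_x\theta+\sum_j\mathbb E\big[\xi_j^2\mathbf 1\{\xi_j^2>\theta\}\big]\le s_x\theta+O(ke^{-\theta/4}).$$
Taking $\theta=4\ln(2+k/s_x)$ gives $O(s_x\Lambda(k/s_x))$. The same argument applies to $V$. Convex hulls preserve $w$, so Fact 3(c) gives
$$w^2:=w(U^T\mathcal KV)^2\lesssim s_x\Lambda(k/s_x)+s_y\Lambda(T/s_y).$$
By Facts 3(a) and 3(b), the entropy is $O(w^2/r^2+r^2(k+T)/\delta^2)$ for every $r>0$. We take $r^2=w\delta/\sqrt{k+T}$. ∎

### Proof of Lemma 6

It suffices to give a cover of radius $O(\delta)$. Let $r_i$ and $c_j$ be the absolute row and column sums of $A$. Let $A'$ keep the entries with $r_i\ge c_j$. We cover the matrices $A'$, and the remainders $A-A'$ are covered in the same way after transposition.

Set $n_i=\lfloor r_i\delta^{-2/3}\rfloor$ and $\tau_i=\delta^{4/3}/(n_i+1)$, so that $\tau_ir_i\le\delta^2$. Round each $A'_{ij}$, independently and without bias, to an adjacent multiple of $\tau_i$. Call the result $\widetilde A$.

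The error in entry $(i,j)$ has variance at most $\tau_i|A'_{ij}|$, and fourth moment at most $\tau_i^3|A'_{ij}|\le\delta^4|A'_{ij}|$. The variances in a row sum to at most $\delta^2$. So do those in a column, because $A'_{ij}\ne0$ implies $\tau_i\le\delta^2/c_j$. Fact 4 gives $\mathbb E\|\widetilde A-A'\|\lesssim\delta$. Rounding never reverses a sign, so $\mathbb E\|\widetilde A\|_1\le1$. By Markov's inequality, some outcome has $\|\widetilde A-A'\|\lesssim\delta$ and $\|\widetilde A\|_1\le3$.

To count these outcomes, let
$$\varphi(\theta)=\ln\sum_{z\in\mathbb Z}e^{-\theta|z|}=\ln\Big(1+\frac2{e^\theta-1}\Big)\lesssim\min(\theta^{-1},\theta^{-3}).$$
For positive weights $\theta_a$, the number of integer vectors with $\sum_a\theta_a|z_a|\le t$ is at most $\exp(t+\sum_a\varphi(\theta_a))$. Since $\sum_in_i\le\delta^{-2/3}$, taking all weights equal to $\sqrt d$ shows that there are $e^{O(\sqrt d/\delta)}$ vectors $(n_i)$.

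Fix one of them, and give the integer $\widetilde A_{ij}/\tau_i$ the weight $\theta_i=\tau_i\sqrt d/\delta$. The logarithm of the number of outcomes is at most $3\sqrt d/\delta+d\sum_i\varphi(\theta_i)$. Finally,
$$\sum_{i:n_i\ge1}\frac d{\theta_i}=\sqrt d\,\delta^{-1/3}\sum_{i:n_i\ge1}(n_i+1)\le\frac{2\sqrt d}\delta,\qquad\sum_{i:n_i=0}\frac d{\theta_i^3}\le\frac{d^2}{d^{3/2}\delta}=\frac{\sqrt d}\delta.\qquad∎$$

### Proof of Lemma 7

Let $A$ belong to the set, with $P,Q$ as in (4). Lemma 4 with $N=s=d=k$ gives $P\preceq\widehat P$, where $\operatorname{tr}\widehat P=O(1)$ and there are $2^{O(\ell^2)}$ choices of $\widehat P$. We dominate $Q$ in two ways.

First, let $t=s_z\ell^2$ and $n_j=\lfloor tQ_{jj}\rfloor$. There are at most $\binom{m_z+t}t=2^{O(S_z)}$ vectors $(n_j)$. By (4), deleting the columns of $A$ with $n_j=0$ causes error at most $1/\ell$. The remaining matrix lies in $\mathcal E(\widehat P,2\ell^{-2}\operatorname{diag}(n_j))$. This set has cost $s_z\ell^2\le S_z$ by Lemma 3.

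Second, let $N=\lceil\ell\sqrt{m_z}/\omega_z\rceil$. Since $\omega_z^2\lesssim m_z$, we have $N\lesssim\ell\sqrt{m_z}/\omega_z$. Lemma 4 gives $Q\preceq D+I/N$, with $2^{O(N\omega_z^2)}=2^{O(G_z)}$ choices. By Lemma 3, $\mathcal E(\widehat P,D+I/N)$ has cost $\ell^2(1+m_z/N)\le\ell^2+G_z$. ∎

### Proof of Theorem 3

The space was bounded in Section 3.3, and every step takes polynomial time. For the error, let $A=XY^T$, and normalize $\|X\|_F=\|Y\|_F=1$ in the analysis. By a union bound, all $O(\log\ell)$ uses of Lemma 2 succeed with probability at least $1-1/(2m)$.

For HCS, we then have $\|(I-L_\alpha)X\|\le3\cdot2^{-\alpha/2}$ and $\|(I-R_\beta)Y\|\le3\cdot2^{-\beta/2}$ at all levels, including level 0 and the identity levels. By telescoping,
$$A-\widehat A=(I-L_{2p})XY^T+\sum_{\alpha=1}^{2p}\big[(L_\alpha-L_{\alpha-1})X\big]\big[(I-R_{2p-\alpha})Y\big]^T.$$
The first term has norm at most $3\cdot2^{-p}$. Each of the others has norm at most $9(1+\sqrt2)2^{-p}\le22\cdot2^{-p}$. The total is at most $47p2^{-p}\le1/\ell$.

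For Algorithm 2, the inequalities $\ell^2>m_ys$ and $s\le m_y$ give $s\le k\le\ell$, so both parts of Lemma 2 apply. Let $X'=(I-L)X$ and $Y'=(I-R)Y$. Conditioned on $L$ and $R$, the error $\widehat A-A$ is the deviation from its mean of an average of $q$ independent copies of $Z=X'_iY_i'^T/\pi_i$. We have $\|Z\|\le9\|X_i\|\|Y_i\|/\pi_i\le9$, and
$$\mathbb EZZ^T=\sum_{i:\pi_i>0}\frac{\|Y'_i\|^2}{\pi_i}X'_iX_i'^T\preceq18X'X'^T\preceq\frac{162}kI.$$
The same bound holds for $\mathbb EZ^TZ$. By Fact 1, with probability $1-1/(2m)$, the error is $O\big(\sqrt{\log m/(kq)}+\log m/q\big)$. Since $k\le\ell$, this is at most $1/\ell$ when the constant in $q$ is large. ∎

### Proof of Lemma 2

Normalize $\|X\|_F=1$, and let $P=XX^T$ and $M=P+I/k$. For a sampled index $i$, the vector $z=M^{-1/2}X_i/\|X_i\|$ satisfies $\|z\|^2\le k$ and $\mathbb Ezz^T=M^{-1/2}PM^{-1/2}\preceq I$.

Let $\widetilde P$ be the average of $X_iX_i^T/\|X_i\|^2$ over the samples. Fact 1 with $R=v=k$ gives $P-\widetilde P\preceq M/2$, except with probability $m^{-c}/3$. Then $P\preceq2\widetilde P+I/k$. Hence $X^\perp=(I-UU^T)X$ satisfies $\|X^\perp\|^2\le1/k$.

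The two blocks of $Z=[U,\sqrt kX^\perp]$ have orthogonal ranges, so $\|Z\|\le1$ and $\|Z\|_F^2\le t+k$. By Fact 2(b), except with probability $m^{-c}/3$,
$$\sigma_{\min}(\Phi U)^2\ge1/2,\qquad\|\Phi X^\perp\|^2\le3/(2k).$$
In particular $LU=U$, so $(I-L)X=X^\perp-LX^\perp$. Its norm is at most $(1+\sqrt3)/\sqrt k\le3/\sqrt k$.

If $k\ge s_x$, apply Fact 2(b) also to the standard basis of each coordinate subspace of dimension $s_x$, with $\delta=m^{-s_x-c}/3$. This is allowed because $\log(1/\delta)=O(k\log m)$. There are at most $m^{s_x}$ such subspaces. So, except with probability $m^{-c}/3$, every $s_x$-sparse $x$ satisfies $\|\Phi x\|^2\le\frac32\|x\|^2$. Therefore $\|(I-L)X_i\|\le(1+\sqrt3)\|X_i\|\le3\|X_i\|$. ∎
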